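\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\Sch}{\mathcal S}
\newcommand{\Rates}{\mathcal E}
\newcommand{\act}{\mathit{Act}}
\newcommand{\bR}{\mathbf R}
\newcommand{\bP}{\mathbf P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\prob}{\mathit{Pr}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\First}{\textsc{First}}
\newcommand{\val}{\operatorname{val}}

\title{The Complexity of Optimal Time-Abstract Schedulers\\
for CTMDPs and Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exactly optimal time-abstract control for time-bounded
reachability in finite continuous-time Markov decision processes (CTMDPs)
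and turn-based Markov games, with rational rates and time bound given in
binary. Optimal schedulers are known to exist and to be computable, but the
known construction comes without a complexity bound.

We construct optimal history-dependent schedulers in exponential time,
whether or not the process is uniform. Exponential memory can be necessary,
and deciding whether a first action is optimal is $\EXP$-complete, even for
uniform CTMDPs with rate $2$ and time bound $1$. For hop-counting schedulers
in non-uniform CTMDPs the same question is $\EXP^{\NP}$-complete, even with
two exit rates. Our method also places exact time-bounded reachability for
Markov chains in the counting hierarchy.

Finally, we extend the exponential-time construction to games in which both
players use history-dependent time-abstract strategies. If both can only
count hops, a non-uniform game may require randomisation.
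\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs) describe systems in which
a controller selects actions whose outcomes are random and take
exponentially distributed time. In a Markov game, some of the locations
belong to an opponent. The basic control problem for both models is
\emph{time-bounded reachability}: maximise the probability of entering a goal
region before a deadline.

The answer depends on what the controller can observe. We study
\emph{time-abstract} schedulers, which have no clock. A history-dependent (H)
scheduler sees the locations and actions so far, and a hop-counting (C)
scheduler sees the current location and the number of steps taken. The two
classes are equally powerful in \emph{uniform} CTMDPs, where all exit rates
agree, but not in general~\cite{BHKH05}.

\paragraph{Optimal schedulers.}
Baier et al.~\cite{BHKH05} showed how to approximate optimal control in
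uniform CTMDPs. Br\'azdil et al.~\cite{BFKKK13} proved that optimal
strategies in finite games need only record how often each rate has been
used. They approximate such strategies in general and compute them exactly in
uniform games. Rabe and Schewe~\cite{RS10,RS13} removed the uniformity
assumption from the exact result. They proved that optimal schedulers become
positional after a computable number of steps, and hence can be constructed.

Their construction enumerates all behaviours on the initial steps. Since the
number of these steps can be exponential, there can be triply exponentially
many history-dependent candidates. The candidates are compared by the
procedure of Aziz et al.~\cite{ASSB00} for Markov chains, which rests on the
Lindemann--Weierstrass theorem and has no stated running time. The complexity
of the construction, and that of the Markov chain problem beneath it, are
left open in~\cite{RS10}. To our knowledge both have remained open. General
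effective forms of the Lindemann--Weierstrass theorem~\cite{Sert99,Huang22}
do not give an exponential bound, because they depend on the degree of the
field generated by all eigenvalues. (For schedulers with a clock, which we do
not treat, the decision procedure of~\cite{MSS20} assumes Schanuel's
conjecture.)

\paragraph{Contribution.}
We replace the effective construction of~\cite{RS10} by constructions with
matching upper and lower complexity bounds. All numbers in the input are
rational and written in binary.
\begin{itemize}
\item[$\circ$] Exactly optimal history-dependent schedulers can be
constructed in exponential time, for all CTMDPs and for both players of all
Markov games (Theorems~\ref{thm:H} and~\ref{thm:games}). The optimal
probability can be compared with a rational number in the same time. For a
fixed number of locations and actions, the algorithm is pseudo-polynomial.
\item[$\circ$] Deciding whether a given first action is optimal for this
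class is $\EXP$-complete, and exponential memory can be necessary. Both lower
bounds hold for uniform CTMDPs with rate $2$ and time bound $1$
(Theorem~\ref{thm:uniform}).
\item[$\circ$] For hop-counting schedulers in general CTMDPs, the same
question is $\EXP^{\NP}$-complete (Theorems~\ref{thm:C}
and~\ref{thm:nonuniform}).
\item[$\circ$] Comparing the time-bounded reachability probability of a
Markov chain with a rational number is in the counting hierarchy, and thus in
$\mathsf{PSPACE}$ (Corollary~\ref{cor:ctmc}).
\end{itemize}
Our lower bounds concern optimal decisions. We do not prove a lower bound for
comparison with a rational threshold. We also give a non-uniform game in
which hop-counting players profit from randomisation, so that the
hop-counting part of \cite[Theorem~4.3]{RS10} does not hold for all games.

The upper bounds rest on one observation. Every probability that arises is a
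sum $\sum_\alpha g(\alpha)e^{\alpha t}$ over \emph{all} roots of one small
integer polynomial, where $g$ has rational coefficients. Such a sum is
symmetric in the roots, so Hermite's method applies without passing to the
splitting field, and exponentially many bits determine its sign. The lower
bounds use a gadget that rewards a scheduler for stopping after a prescribed
number of steps, with a prescribed number of uses of each rate.

\section{Continuous-Time Markov Decision Processes}

We follow the notation of~\cite{RS10}. A CTMDP $\M=(L,\act,\bR,\nu,B)$
consists of finite sets of locations and actions, rates
$\bR(l,a,l')\in\mathbb Q_{\ge0}$, a rational initial distribution $\nu$, and
a goal region $B\subseteq L$ that cannot be left. The \emph{exit rate} is
$E(l,a)=\sum_{l'}\bR(l,a,l')$. The set $\act(l)$ of actions with $E(l,a)>0$
is non-empty. Choosing $a\in\act(l)$ causes an exponential delay with rate
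$E(l,a)$ and, independently, a step to $l'$ with probability
$\bP(l,a,l')=\bR(l,a,l')/E(l,a)$. Self-loops count as steps. We write
$\Rates$ for the set of positive exit rates and $\Lambda$ for its maximum.
The CTMDP is \emph{uniform} if $|\Rates|=1$, and a \emph{Markov chain} if
each $\act(l)$ is a singleton.

\paragraph{Schedulers.}
An H scheduler bases its decision on the time-abstract path
$l_0a_0l_1\ldots l_i$, a C scheduler on $(l_i,i)$, and a positional scheduler
on $l_i$. The suffixes D and R indicate deterministic and randomised
decisions. For a rational time bound $t>0$, let $\prob_\Sch(l,t)$ be the
probability of reaching $B$ from $l$ within time $t$ under $\Sch$. A
scheduler is \emph{optimal} for its class if it maximises
$\sum_l\nu(l)\prob_\Sch(l,t)$ within the class.

\paragraph{Rate Profiles.}
The \emph{profile} $\kappa\in\mathbb N^{\Rates}$ of a path counts its steps
with each exit rate. We write $|\kappa|$ for the total, and $e_\lambda$ for
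the profile of one step with rate $\lambda$. Let $T_\kappa$ be a sum of
independent exponential variables, $\kappa_\lambda$ of them with rate
$\lambda$. Time-abstract decisions are independent of the delays, so the time
spent on a given path is distributed as $T_\kappa$. Put
$p(\kappa)=\Pr(T_\kappa\le t)$, and note that
$p(\kappa)\le(\Lambda t)^{|\kappa|}/|\kappa|!$. If $\kappa_i$ is the profile
after $i$ steps and $J$ is the first step at which the path is in $B$, then
\begin{equation}\label{eq:reach}
 \prob_\Sch(l,t)=\Ex\bigl[p(\kappa_J);\,J<\infty\bigr].
\end{equation}

\paragraph{Complexity.}
For $X\in\{\mathrm H,\mathrm C\}$, the problem $\First(X)$ takes a CTMDP with
a single initial location $l_0\notin B$, a time bound, and an action $a$. It
asks whether some optimal $X$D scheduler starts with $a$. The class
$\EXP^{\NP}$ is exponential time with a SAT oracle, whose queries may be
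exponentially long. Hardness refers to polynomial-time many-one reductions.

Let $W\ge2$ bound all numerators and denominators in the input. We call a
quantity \emph{moderate} if it is at most
$W^{\mathrm{poly}(|L|\,|\act|)}$. Moderate quantities are at most exponential
in the size of the input, and polynomial in $W$ when $|L|$ and $|\act|$ are
fixed.

\section{Optimal Time-Abstract Schedulers}\label{sec:upper}

In this section we construct optimal schedulers by backward induction over
profiles. We first show that the induction can start at a moderate depth, and
then that the numbers it produces can be compared exactly.

Multiplying all rates by a constant and dividing $t$ by it changes no
probability. Throughout this section we therefore assume that \emph{the rates
are integers and $t=1/b$ for a positive integer $b$}. This normalisation takes
polynomial time, and leaves $b$ and $\Lambda$ moderate.

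\subsection{Greedy Schedulers}

After many steps little time is likely to remain, and it is best to maximise
the derivatives of the reachability probability at time $0$ in lexicographic
order. This is the greedy principle of~\cite{BFKKK13,RS10}. We give a direct
proof with an explicit bound, in a form that will also serve for games.

For $x\in\mathbb R^L$ let $Q_{l,a}x=\sum_{l'}\bR(l,a,l')(x(l')-x(l))$.
Starting from $c_0=\one_B$ and $A_0(l)=\act(l)$, define
\begin{equation}\label{eq:greedy}
 c_{k+1}(l)=\max_{a\in A_k(l)}Q_{l,a}c_k,\qquad
 A_{k+1}(l)=\{a\in A_k(l): Q_{l,a}c_k=c_{k+1}(l)\}.
\end{equation}
The sets $A_k(l)$ are finite, non-empty and decreasing. Fix a positional
\emph{greedy scheduler} that chooses from $\bigcap_kA_k(l)$. Let $Q$ be the
matrix whose row $l$ is $Q_{l,a}$ for the chosen action $a$. Then
$c_k=Q^kc_0$, and $F(\tau)=e^{Q\tau}\one_B=\sum_kc_k\tau^k/k!$ is the vector
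of greedy reachability probabilities for time $\tau$. Put
$\Delta_k(l,a)=Q_{l,a}c_k-c_{k+1}(l)$.

\begin{lemma}\label{lem:delta}
The $\Delta_k(l,a)$ are integers of absolute value at most
$2(2\Lambda)^{k+1}$. For each $l$ and $a\in\act(l)$, either all of them
vanish, or the first non-zero one has index $k<|L|$ and is negative. A greedy
scheduler can be computed in polynomial time.
\end{lemma}
\begin{proof}
The size bound follows from $|Q_{l,a}x|\le2\Lambda\|x\|_\infty$. We have
$\Delta_k=yQ^kc_0$ for a row vector $y$ that does not depend on $k$. By the
Cayley--Hamilton theorem, the sequence vanishes if its first $|L|$ terms do.
Moreover, $a\in A_k(l)$ if and only if $\Delta_0=\dots=\Delta_{k-1}=0$, and
in that case $\Delta_k\le0$. Hence $\bigcap_kA_k(l)=A_{|L|}(l)$, and $|L|$
rounds of~\eqref{eq:greedy} suffice.
\end{proof}

Acting greedily after a path with profile $\kappa$ that ends in $l$ yields
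\[
 U(l,\kappa)=\Ex\bigl[F_l(t-T_\kappa);\,T_\kappa\le t\bigr].
\]
We have $0\le U(l,\kappa)\le p(\kappa)$, and $U(l,\kappa)=p(\kappa)$ for
$l\in B$. For any function $X$ of locations and profiles, write
$X^a(l,\kappa)=\sum_{l'}\bP(l,a,l')X(l',\kappa+e_{E(l,a)})$. Our greed bound
is the moderate number
\[
 N=10\Lambda(2\Lambda)^{|L|}.
\]

\begin{lemma}\label{lem:greed}
Let $l\notin B$, $a\in\act(l)$ and $|\kappa|\ge N$. Then
$U^a(l,\kappa)-U(l,\kappa)$ is zero if all $\Delta_k(l,a)$ vanish, and
otherwise has the sign of the first non-zero one.
\end{lemma}
\begin{proof}
Let $\lambda=E(l,a)$ and
\[
 \varphi(\tau)=\int_0^\tau e^{-\lambda y}\sum_{l'}\bR(l,a,l')F_{l'}(\tau-y)\,dy
 \;-\;F_l(\tau).
\]
Then $U^a(l,\kappa)-U(l,\kappa)=\Ex[\varphi(t-T_\kappa);T_\kappa\le t]$. We
have $\varphi(0)=0$ and
$\varphi'+\lambda\varphi=Q_{l,a}F-F_l'=\sum_k\Delta_k\tau^k/k!$. Solving this
equation gives, with $T=T_{\kappa+e_\lambda}$,
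\[
 U^a(l,\kappa)-U(l,\kappa)=\frac1\lambda\sum_{k\ge0}\Delta_kM_k(t),
 \qquad M_k(\tau)=\Ex\Bigl[\frac{(\tau-T)^k}{k!};\,T\le\tau\Bigr].
\]
Here $M_k(t)>0$ and $M_{k+1}'=M_k$. The function $e^{\Lambda\tau}M_k(\tau)$
is a positive multiple of a convolution of $|\kappa|+k+2$ functions
$e^{(\Lambda-\mu)\tau}$ with $0\le\mu\le\Lambda$. It is therefore a power
series with non-negative coefficients and no term of degree below $N$. Its
logarithmic derivative at $t\le1$ is thus at least $N$, which gives
$M_k(t)=M_{k+1}'(t)\ge(N-\Lambda)M_{k+1}(t)$.

Let $\Delta_j$ be the first non-zero term. Then $j<|L|$ and $|\Delta_j|\ge1$,
while
\[
 \sum_{k>j}|\Delta_k|M_k(t)
 \le2(2\Lambda)^{|L|}M_j(t)\sum_{i\ge1}\Bigl(\frac{2\Lambda}{N-\Lambda}\Bigr)^i
 =\frac{4\Lambda(2\Lambda)^{|L|}}{N-3\Lambda}M_j(t)<M_j(t).\qedhere
\]
\end{proof}

Now define, by backward induction on $|\kappa|$,
\begin{equation}\label{eq:bellman}
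 V(l,\kappa)=
 \begin{cases}
  U(l,\kappa)&\text{if $l\in B$ or $|\kappa|\ge N$,}\\
  \max_{a\in\act(l)}V^a(l,\kappa)&\text{otherwise.}
 \end{cases}
\end{equation}
By Lemmas~\ref{lem:delta} and~\ref{lem:greed}, the equation $V=\max_aV^a$
holds for \emph{all} profiles when $l\notin B$. For $|\kappa|\ge N$, the
greedy action attains the maximum.

\begin{lemma}\label{lem:telescope}
Let $X(l,\kappa)$ be any real function that agrees with $U$ when $l\in B$ or
$|\kappa|\ge N$. Every HR scheduler satisfies
\[
 \prob_\Sch(l,t)=X(l,0)+\sum_{i\ge0}
 \Ex\bigl[X^{a_i}(l_i,\kappa_i)-X(l_i,\kappa_i);\,i<J\bigr].
\]
\end{lemma}
\begin{proof}
The right-hand side, truncated to $i<j$, telescopes to
$\Ex[X(l_{\min(j,J)},\kappa_{\min(j,J)})]$. The event $J\le j$ contributes
$\Ex[p(\kappa_J);J\le j]$. For $j\ge N$, the event $J>j$ contributes between
$0$ and $(\Lambda t)^j/j!$. Let $j\to\infty$ and use~\eqref{eq:reach}.
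\end{proof}

\subsection{Comparing Probabilities}

To evaluate~\eqref{eq:bellman} we need an exact representation of its values
and a sign test. Let $\chi\in\mathbb Z[z]$ be the monic square-free part of
\[
 z\,\det(zI-Q)\prod_{\lambda\in\Rates}(z+\lambda).
\]
It can be computed in polynomial time. Its degree is $d\le|L|+|\Rates|+1$,
and its roots have modulus at most $\rho=2\Lambda$. For $g\in\mathbb Q[z]$ of
degree less than $d$, put
\[
 [g]=\sum_{\chi(\alpha)=0}g(\alpha)\,e^{\alpha/b}.
\]
The map $g\mapsto[g]$ is linear. A rational constant $\theta$ is represented
by $g=\theta\chi(z)/(z\chi'(0))$.

\begin{lemma}\label{lem:represent}
A polynomial $g$ with $U(l,\kappa)=[g]$ can be computed in time polynomial in
$|\kappa|$ and the size of the input.
\end{lemma}
\begin{proof}
As a function of the time bound, $U(l,\kappa)$ has the Laplace transform
\[
 \bigl((zI-Q)^{-1}\one_B\bigr)(l)\prod_{\lambda}
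 \Bigl(\frac{\lambda}{z+\lambda}\Bigr)^{\kappa_\lambda}
 =\frac{f(z)}{\chi(z)^{|\kappa|+|L|}}
\]
with $f\in\mathbb Z[z]$. So $U(l,\kappa)$ is the sum of the residues of
$e^{z/b}f/\chi^{|\kappa|+|L|}$. We lower the exponent by Hermite reduction.
Compute $u,v\in\mathbb Q[z]$ of degree less than $d$ with $u\chi+v\chi'=1$.
For $k\ge1$, the derivative of $e^{z/b}fv/\chi^k$ has no residues. Hence
$e^{z/b}f/\chi^{k+1}$ has the same residues as
\[
 \frac{e^{z/b}}{\chi^k}\Bigl(fu+\frac{fv/b+(fv)'}{k}\Bigr).
\]
Each such step raises the degree of the numerator by less than $d$. It adds
polynomially many bits to the common denominator of its coefficients and to
their numerators. We end with $e^{z/b}\tilde f/\chi$, whose residue at
$\alpha$ is $\tilde f(\alpha)v(\alpha)e^{\alpha/b}$. Take
$g=\tilde fv\bmod\chi$.
\end{proof}

The next proof is the classical argument of Hermite and
Weierstrass~\cite{Wei85}, whose quantitative use goes back to Siegel and
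Mahler~\cite{Mah32}; see~\cite{FR24} for related measures for values of
$E$-functions. What we need is an explicit dependence on $\chi$.

\begin{lemma}\label{lem:gap}
Let $g\in\mathbb Z[z]$ be non-zero of degree less than $d$, and let the
absolute values of its coefficients sum to at most $2^h$, where
$h\in\mathbb N$. Put $C=(2\rho)^d$, $M=h+30C$ and $D=d(M+1)$. Then
$|[g]|\ge(2\rho bD)^{-D}$.
\end{lemma}
\begin{proof}
For $r\in\mathbb C[z]$ of degree less than $d$, let $f_r=r\chi^M$ and
$\Phi_r=\sum_{k\ge0}b^kf_r^{(k)}$. Then $\Phi_r-b\Phi_r'=f_r$ and
$\deg\Phi_r<D$.

Suppose that $\Phi_r$ vanishes at every root of $\chi$. Since
$b\Phi_r^{(k+1)}=\Phi_r^{(k)}-f_r^{(k)}$, it vanishes there to order at least
$M+1$. It then has $D$ zeros, so $\Phi_r=0$ and $r=0$. The linear map
$r\mapsto(\Phi_r(\alpha))_\alpha$ is therefore a bijection onto
$\mathbb C^d$. The vector $(g(\alpha))_\alpha$ is non-zero, so some monomial
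$r=z^j$ with $j<d$ satisfies
\[
 Y:=\sum_\alpha g(\alpha)\Phi_r(\alpha)\ne0.
\]
Fix this $r$ and drop the subscript. The derivatives $f^{(k)}$ with $k<M$
vanish at the roots, and those with $k\ge M$ lie in $M!\,\mathbb Z[z]$. Thus
$Y/M!$ is the sum of an integer polynomial over all roots of a monic integer
polynomial. It is an integer, and so $|Y|\ge M!$.

Integrating $(e^{-z/b}\Phi)'=-e^{-z/b}f/b$ along the segment from $0$ to
$\alpha$ gives
\[
 e^{\alpha/b}\Phi(0)-\Phi(\alpha)=\frac1b\int_0^\alpha e^{(\alpha-z)/b}f(z)\,dz.
\]
On this segment $|f(z)|\le\rho^{d-1}C^M$. Also $|g(\alpha)|\le2^h\rho^{d-1}$.
Multiplying by $g(\alpha)$ and summing, we get
\[
 |\Phi(0)[g]-Y|\le d\rho^{2d-1}2^he^\rho C^M\le2^he^\rho C^{M+2}\le M!/2.
\]
The last step uses $M!\ge(M/e)^M\ge(8C)^M$ and
$8^M\ge2^h8^{30C}\ge2^{h+1}e^\rho C^2$. Hence $|\Phi(0)[g]|\ge M!/2\ge1$.
Finally, the absolute values of the coefficients of $f$ sum to at most
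$(1+\rho)^{dM}$, so $|\Phi(0)|\le(bD)^D(2\rho)^D$.
\end{proof}

\begin{corollary}\label{cor:sign}
Let the coefficients of $g\in\mathbb Q[z]$ have moderate bit length. If
$g\neq0$, then $|[g]|\ge2^{-\beta}$ for a moderate $\beta$ that can be
computed from a bound on this length. Any moderate number of bits of $[g]$,
and hence its sign, can be computed in moderate time.
\end{corollary}
\begin{proof}
Clear denominators. As $C$ and $h$ are moderate, Lemma~\ref{lem:gap} gives
$\beta$. Next, $[g]=\sum_ks_k/(b^kk!)$, where
$s_k=\sum_\alpha g(\alpha)\alpha^k$ is the trace of $g(Z)Z^k$ for the
companion matrix $Z$ of $\chi$. We have $|s_k|\le d2^h\rho^{d+k}$, and
$\sum_{k\ge K}\rho^k/k!\le2^{1-K}$ for $K\ge6\rho$. A moderate number of
terms therefore gives the required absolute precision.
\end{proof}

\subsection{Constructing Optimal Schedulers}

We can now carry out the backward induction exactly.

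\begin{theorem}\label{thm:H}
For every CTMDP and time bound, an HD scheduler that is optimal among all HR
schedulers can be constructed in moderate time. It depends only on the
location and the profile, and is greedy from step $N$ on. Within the same
time bound we can compute the optimal probability in the form $[g]$, compare
it with a rational number, and decide $\First(\mathrm H)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:telescope} with $X=V$. All terms of the sum are
non-positive, and they vanish if the scheduler always attains the maximum in
$V=\max_aV^a$. Such a scheduler is optimal, with value $V(l,0)$ from $l$.
Likewise, an optimal scheduler can start with $a$ if and only if
$V^a(l_0,0)=V(l_0,0)$.

There are at most $(N+1)^{|\Rates|}$ profiles with $|\kappa|\le N$.
Lemma~\ref{lem:represent} represents the corresponding values of $U$ in
moderate time. The product $q$ of all denominators in these representations
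has moderate length. Every $V(l,\kappa)$ and $V^a(l,\kappa)$ with
$|\kappa|<N$ is represented by a convex combination of these polynomials. By
induction, its coefficients have a denominator dividing
$q(\prod_{\lambda\in\Rates}\lambda)^{N-|\kappa|}$. All coefficients thus have
moderate length, and Corollary~\ref{cor:sign} performs each comparison in
moderate time.
\end{proof}

In a uniform CTMDP the profile is just the number of steps, so this scheduler
is hop-counting. In general, a hop-counting scheduler must use the same
action for different profiles, and backward induction no longer applies.

\begin{theorem}\label{thm:C}
For every CTMDP and time bound, an optimal CD scheduler can be constructed in
moderate time with a SAT oracle, and $\First(\mathrm C)\in\EXP^{\NP}$.
\end{theorem}
\begin{proof}
Make a CD scheduler greedy from step $N$ on. In Lemma~\ref{lem:telescope}
with $X=V$, this preserves the terms with $i<N$ and raises the others to
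zero. So it suffices to consider \emph{tables}
$L\times\{0,\dots,N-1\}\to\act$, which have moderate size.

The value of a table is obtained from~\eqref{eq:bellman} by using its action
in place of the maximum; this is Lemma~\ref{lem:telescope} again. The bounds
on coefficients in the previous proof hold for all tables at once. Hence
there is a moderate $\beta$ such that distinct values of tables differ by at
least $2^{-\beta}$. For each table we can compute, in moderate time, an
integer multiple of $2^{-\beta-3}$ within $2^{-\beta-2}$ of its value. Any
table that maximises this approximation is exactly optimal. We find one by
binary search and prefix search, with $\NP$ queries padded to moderate
length. To decide $\First(\mathrm C)$, repeat the search with the first
action fixed and compare the two values.
\end{proof}

\subsubsection*{Markov Chains}

Without decisions, the computation can be parallelised. We use two known
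facts. Iterated addition, iterated multiplication and division of integers
are in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$~\cite{HAB02}. Such
circuits, applied to exponentially long inputs whose bits are computable in
polynomial time, can be evaluated in the counting hierarchy~\cite{ABKM09}.
Matrix powers are treated by related means in~\cite{ABD14}.

\begin{corollary}\label{cor:ctmc}
Given a Markov chain, a time bound and a rational $\theta\in[0,1]$, the
comparison of the reachability probability $x$ with $\theta$ is in the
counting hierarchy.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:represent} with $\kappa=0$ gives $x-\theta=[g]$ in polynomial
time, and $x=\theta$ if and only if $g=0$. Suppose $g\ne0$. Let $q$ be a
common denominator of $\nu$ and $\theta$, and let
$a_k=q\nu(Q+\Lambda I)^k\one_B$. This is an integer in $[0,q\Lambda^k]$, and
\[
 qe^{\Lambda t}(x-\theta)=\sum_{k\ge0}\frac{a_k-q\theta\Lambda^k}{b^kk!}.
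\]
By Corollary~\ref{cor:sign}, the sum over $k\le K$ has the same sign, for a
suitable exponentially large $K$. Cramer's rule gives $R(z)=\sum_ka_kz^k$ as
a rational function in polynomial time. If $X$ is a power of two exceeding
$2q\Lambda^{K+1}$, then $a_0,\dots,a_K$ are the base-$X$ digits of
$\lfloor X^KR(1/X)\rfloor$. The sign of
$\sum_{k\le K}(a_k-q\theta\Lambda^k)b^{K-k}K!/k!$ is thus obtained in a
constant number of rounds of the operations above, on integers of exponential
length.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that both constructions are tight. From here on the time bound is
$1$, and rates need not be integers. We first introduce a gadget, and then
apply it to uniform and to non-uniform CTMDPs.

\subsection{A Stopping Gadget}

Consider a discrete process on a finite set $S$. In $s\in S$, a scheduler
either makes a \emph{move} $a$ with successor distribution $P_a(s,\cdot)$, or
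\emph{stops}. Each move has a \emph{leak} $\delta_a\in\{0,\delta\}$, where
$0\le\delta\le1$. Each $s$ has a rational polynomial $q_s$ of degree at most
$2$. Stopping in $s$ after $n$ moves, $k$ of which have leak $\delta$, earns
the \emph{gain}
\begin{equation}\label{eq:gain}
 G(n,k,s)=\sum_{i\ge0}\binom{-k}{i}\delta^i\,\frac{q_s(n+i)}{(n+i+3)!}.
\end{equation}
Never stopping earns $0$.

We turn this process into a CTMDP with eight additional locations
$x_0,\dots,x_3$ and $y_0,\dots,y_3$, each with one action. The goal is $x_0$,
which has a self-loop of rate $2$. The location $y_0$ has rate $1$ to $x_0$
and rate $1$ to itself. For $j\ge1$, there are transitions $x_j\to x_{j-1}$
and $y_j\to y_{j-1}$ of rate $2$.
\begin{itemize}
\item[$\circ$] A move $a$ in $s$ has rate $1$ to $x_0$, rate $\delta_a$ to
$y_0$, and rate $P_a(s,s')$ to each $s'\in S$.
\item[$\circ$] For stopping in $s$, write
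$q_s(m)=h_{s,1}(m+2)(m+3)+h_{s,2}(m+3)+h_{s,3}$, and put
$h_{s,0}=h_{s,4}=0$. Fix one rational $\varepsilon>0$ with
$\varepsilon|h_{s,j}|\le1/3$ for all $s$ and $j$. The numbers
$d_j=1-2^{-j}(1-\varepsilon h_{s,j})$ are non-decreasing, from $d_0=0$ to
$d_4=15/16$. The action has rate $2(d_j-d_{j-1})$ to $x_{j-1}$ for
$1\le j\le4$, and rate $1/8$ to $y_3$.
\end{itemize}
The construction takes polynomial time, and all exit rates are $2$ or
$2+\delta$. On paths within $S$, the H and C schedulers of the CTMDP are
those of the discrete process.

\begin{lemma}\label{lem:gadget}
Starting in $S$, every time-abstract scheduler reaches the goal within time
$1$ with probability $1-e^{-1}+\varepsilon e^{-2}\,\Ex[G]$, where $\Ex[G]$ is
its expected gain in the discrete process.
\end{lemma}
\begin{proof}
From $y_0$, the goal is reached within time $\tau$ with probability
$1-e^{-\tau}$. After the decision to stop in $s$, it is reached within $j$
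steps with probability $d_j$ for $j\le4$, and $1-2^{-j}$ for $j\ge4$. All
these steps have rate $2$, so it is reached within time $\tau$ with
probability
\[
 1-e^{-\tau}+\varepsilon e^{-2\tau}\sum_{j=1}^3h_{s,j}\frac{\tau^j}{j!}.
\]
For a path $\pi$ within $S$ that ends in $s$, consider the probability of
reaching the goal within further time $\tau$, minus $1-e^{-\tau}$. Let
$\psi_\pi(z)$ be its Laplace transform, so that $|\psi_\pi(z)|\le1/z$ for
$z>0$. Stopping and making a move $a$ give, respectively,
\[
 \psi_\pi=\varepsilon\sum_j\frac{h_{s,j}}{(z+2)^{j+1}}
 \qquad\text{and}\qquad
 \psi_\pi=\frac1{z+2+\delta_a}\sum_{s'}P_a(s,s')\psi_{\pi as'}.
\]
The second equation uses that the transform $\omega=1/(z(z+1))$ of
$1-e^{-\tau}$ satisfies $(z+2+\delta_a)\omega=1/z+\delta_a\omega+\omega$.
Randomised decisions give the corresponding averages.

Unroll these equations; the remainder after $n$ moves is at most $2^{-n}/z$.
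A path that stops with parameters $(n,k,s)$ contributes its probability in
the discrete process, multiplied by
\[
 \varepsilon\sum_j\frac{h_{s,j}}{(z+2)^{n+j+1}}
 \Bigl(1+\frac{\delta}{z+2}\Bigr)^{-k}.
\]
The binomial expansion converges absolutely, uniformly over the paths,
because $k\le n$ and $\delta\le1$. We may thus invert term by term. At
$\tau=1$ we obtain $\varepsilon e^{-2}G(n,k,s)$, since
$\sum_jh_{s,j}/(m+j)!=q_s(m)/(m+3)!$.
\end{proof}

\begin{lemma}\label{lem:stop}
Suppose that every $s\in S$ allows both moving and stopping. Suppose also
that every gain for $n=H$ is positive and exceeds every gain for $n\ne H$.
Then every optimal HD or CD scheduler almost surely stops after exactly $H$
moves in the discrete process.
\end{lemma}
\begin{proof}
Replace each stop before step $H$ by a fixed move of the current location,
and always stop at step $H$. This preserves the scheduler class. Runs that
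stopped at step $H$ are unaffected, and all other runs gain strictly more.
\end{proof}

\subsection{Uniform CTMDPs}

Balaji et al.\ proved that the following problem is $\EXP$-hard
\cite[Proposition~6 and Theorems~4, 5 and~7]{BKNPS19}. The input is a
discrete MDP with rational probabilities, an initial state, a target $s^*$,
an action $a$, and a horizon $H$ in binary. The question is whether some
policy that maximises the probability of being in $s^*$ after exactly $H$
steps starts with $a$. We may assume $H\ge2$. Gan et al.~\cite{GHMMR23}
enforce a horizon by a stopping action in a similar reduction, for
time-varying discounting.

\begin{theorem}\label{thm:uniform}
$\First(\mathrm H)$ is $\EXP$-complete. For uniform CTMDPs with rate $2$ and
time bound $1$, both $\First(\mathrm H)$ and $\First(\mathrm C)$ are
$\EXP$-complete. For every $H\ge2$ there is such a CTMDP, with nine locations
and size $O(\log H)$, in which every optimal deterministic scheduler needs
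more than $H$ memory states.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:H} and the remark after it.
Apply the gadget to the given MDP, with its actions as moves, $\delta=0$, and
$q_s(m)=(m+3)(m-H+w_s)$. Here $w_{s^*}=1$, and $w_s=1/2$ otherwise. The CTMDP
is uniform with rate $2$, and
\[
 G(n,k,s)=\frac{n-H+w_s}{(n+2)!}.
\]
The quantity $(H+2)!\,G$ is non-positive for $n<H$, and at least $1/2$ for
$n=H$. For $n=H+j$ with $j\ge1$, it is at most $(j+1)5^{-j}\le2/5$. By
Lemma~\ref{lem:stop}, optimal schedulers stop at step $H$. Their expected
gain is then $(1+\Pr(s_H=s^*))/(2(H+2)!)$, so their first actions are exactly
the optimal first actions of the MDP.

For the memory bound, take an MDP with one state and one action. Along the
path that stays in this state, an optimal scheduler makes $H$ moves and then
stops. If its memory were the same after $i$ and after $j$ moves, with
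$i<j\le H$, it would already stop after $H-(j-i)$ moves.
\end{proof}

The hardness here is due to exactness alone. In these CTMDPs, $k$ or more
steps occur in time with probability at most $2^k/k!$. Schedulers that are
optimal up to an error $2^{-\beta}$ can therefore be found in time polynomial
in $\beta$ and the size of the input, as in~\cite{BHKH05}.

\subsection{Non-uniform CTMDPs}

With two rates, we can reward a scheduler for using the faster one a
prescribed number of times. A hop-counting scheduler cannot remember its past
choices. We will arrange that it can only be sure of this reward by ignoring
the current location, in which case it just selects a word.

We first show that selecting a best word is hard. The proof combines
Krentel's lexicographic argument~\cite{Kre88} with the standard equality test
for probabilistic automata (cf.~\cite{Paz71}). Call a binary word
\emph{balanced} if half of its letters are ones.

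\begin{lemma}\label{lem:word}
Let $\mathcal L\in\EXP^{\NP}$. From an input $x$ we can compute, in
polynomial time, rational square matrices $A_0,A_1$, a rational vector $v$,
and an even $H\ge2$ in binary with the following property. Every balanced
$w\in\{0,1\}^H$ that maximises $f(w)=(A_{w_1}\cdots A_{w_H}v)(1)$ among the
balanced words starts with $1$ if $x\in\mathcal L$, and with $0$ otherwise.
\end{lemma}
\begin{proof}
Let an oracle machine decide $\mathcal L$ in $T=2^{\mathrm{poly}(|x|)}$ steps
with a SAT oracle. A \emph{certificate} is a string $y=c\,b_1\cdots b_T\,z$
such that:
\begin{itemize}
\item[$\circ$] if its $i$-th query is answered by the bit $b_i$, the machine
halts within $T$ steps with output bit $c$;
\item[$\circ$] $b_i=0$ beyond the last query;
\item[$\circ$] $z$ lists satisfying assignments for the queries answered
by~$1$.
\end{itemize}
The three parts of $y$ use disjoint alphabets. The true answers $b^*$ give a
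certificate $y^*$ of exponential length. At the first position where the
answers of another certificate differ from $b^*$, the query is the same, so
that certificate has $0$ where $b^*$ has $1$. Hence $b^*$ is
lexicographically largest, and every certificate with answers $b^*$ has the
correct output $c$.

Fix a deterministic one-tape machine that checks certificates, on input
$x\$y$, in time polynomial in $T+|y|$ and at least two steps. Write its
configurations as words padded with blanks, and let $\langle C,C'\rangle$ be
the two-track word of two equally long configurations. A word is
\emph{well-formed} if it has the shape
\[
 c\ \langle C_0,C_0'\rangle\#\ \langle C_1,C_1'\rangle\#\cdots
 \langle C_r,C_r'\rangle\#\ \square\cdots\square\qquad(r\ge1),
\]
where each $C_i'$ is the successor of $C_i$, the configuration $C_0$ is
initial for some $x\$y$ with $y$ beginning with $c$, and $C_r'$ is accepting.
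The first and the last block, including their $\#$, are written in their own
copies of the alphabet. A deterministic automaton of size $O(|x|+1)$
recognises the well-formed words. There are morphisms $g$ and $g'$ that map
such a word to $C_1\#\cdots C_r\#$ and $C_0'\#\cdots C_{r-1}'\#$. The word
encodes an accepting computation if and only if these images agree.

Let $\val$ read a string as an integer with non-zero digits in a fixed base,
so that $\val$ is injective. Let $\beta(w)=\sum_i2^{-i}b_i\in[0,1)$, where
the $b_i$ are the successive answer bits on the upper track of the
first-block letters of $w$. Put
\[
 f_0(w)=2\cdot\one[w\text{ is well-formed}]
 -2\bigl(\val g(w)-\val g'(w)\bigr)^2+\beta(w).
\]
Each of $\val\circ g$, $\val\circ g'$ and $\beta$ has the form
$uA_{w_1}\cdots A_{w_n}v$ with $2\times2$ matrices. The indicator has this
form with the transition matrices of the automaton. Direct sums and Kronecker
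products then give a representation of $f_0$ of polynomial size.

On encodings of accepting computations we have $f_0=2+\beta$, and elsewhere
$f_0<1$. Let $H_0$ be an exponential bound on the length of the encoding for
$y^*$. Every maximiser of $f_0$ of length $H_0$ has the answers $b^*$, and so
starts with the correct output.

Finally, code the letters by distinct balanced binary words of one length
$\ell$, such that the code of the letter $c\in\{0,1\}$ starts with $c$. Put
$H=\ell H_0$. A product with the decoding automaton represents the function
that equals $f_0$ on coded words and $0$ elsewhere. Adding a new first
coordinate makes the initial vector $u$ a unit vector.
\end{proof}

Next we choose the gains. Let $H\ge2$ be even, let $|S|\ge2$, and let
$r_s\in[-1,1]$ be rational. Put
\[
 K=\frac H2,\qquad\gamma=\frac3{(H+4)(H+5)},\qquad
 \delta=\frac{\gamma}{200|S|^2},\qquad
 \zeta=\gamma\delta\Bigl(K+\frac12\Bigr)(H+4)\le\frac{3\delta}2,
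\]
\begin{equation}\label{eq:q}
 q_s(H+x)=1-x^2-\zeta x(2-x)+\delta^3r_s.
\end{equation}

\begin{lemma}\label{lem:peak}
For the polynomials~\eqref{eq:q}, the following hold.
\begin{enumerate}
\item[(a)] Every gain for $n=H$ is positive and exceeds every gain for
$n\ne H$.
\item[(b)] For $0\le k\le H$, the number $(H+3)!\,G(H,k,s)$ is within
$8\delta^3$ of $1+\frac{\gamma\delta^2}2\bigl(K^2-(k-K)^2\bigr)$.
\item[(c)] $G(H,K,s)=\xi_0+\xi_1r_s$, where $\xi_0$ and $\xi_1>0$ do not
depend on $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\le n$ we have
\begin{equation}\label{eq:coeff}
 \Bigl|\binom{-k}i\Bigr|\frac{(n+3)!}{(n+i+3)!}
 =\frac{k(k+1)\cdots(k+i-1)}{i!\,(n+4)\cdots(n+i+3)}\le\frac1{i!}.
\end{equation}
Moreover, $|q_s(H+x)-(1-x^2)|\le3\delta(1+x^2)$. Hence
$|q_s(H+x)|\le2(1+x^2)$ and $|q_s(H+x+i)|\le4(1+x^2)(1+i^2)$.

(a) Since $\sum_{i\ge1}(1+i^2)/i!=3e-1<8$, we obtain for $n=H+x$ that
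\[
 \bigl|(n+3)!\,G(n,k,s)-(1-x^2)\bigr|\le35\delta(1+x^2).
\]
So $(H+3)!\,G$ exceeds $1/2$ for $x=0$ and is negative for $|x|\ge2$. For
$|x|=1$, it is at most $70\delta(H+3)<1/2$.

(b) Leave out $\delta^3r_s$ for a moment. The terms $i=0,1,2$ of
$(H+3)!\,G(H,k,s)$ then sum to
\[
 1+\gamma\delta^2k\Bigl(K+\frac12\Bigr)-\gamma\delta^2\frac{k(k+1)}2
 =1+\frac{\gamma\delta^2}2\bigl(K^2-(k-K)^2\bigr).
\]
By~\eqref{eq:coeff}, the omitted parts contribute at most $2\delta^3$. The
terms with $i\ge3$ contribute at most
$2\delta^3\sum_{i\ge3}(1+i^2)/i!<6\delta^3$.

(c) By~\eqref{eq:gain} and~\eqref{eq:coeff}, the coefficient of $r_s$ is at
least $\delta^3(2-e^\delta)/(H+3)!>0$.
\end{proof}

\begin{theorem}\label{thm:nonuniform}
$\First(\mathrm C)$ is $\EXP^{\NP}$-complete, even for time bound $1$ and
CTMDPs with only two exit rates, both in $[2,3]$. Optimal CD schedulers
cannot be constructed in exponential time unless $\EXP=\EXP^{\NP}$.
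\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:C}. For hardness, take $A_0,A_1,v,H$ from
Lemma~\ref{lem:word}, with index set $I$, and scale $v$ so that
$\|v\|_\infty\le1$. We make the matrices stochastic in the manner of
Turakainen~\cite{Tur69}. Choose a rational $\eta>0$ with
$\eta|A_a(i,j)|\le1/2$ for all entries. Let $S=I\times\{1,-1\}$, with initial
location $(1,1)$, and let
\[
 P_a\bigl((i,\sigma),(j,\sigma')\bigr)=\frac{1+\eta\sigma\sigma'A_a(i,j)}{|S|},
 \qquad r_{(i,\sigma)}=\sigma v(i).
\]
The matrices $P_0$ and $P_1$ are stochastic, with entries at least
$1/(2|S|)$. We have $(P_ar)(i,\sigma)=(2\eta/|S|)\,\sigma\,(A_av)(i)$. By
induction, the expectation of $r$ after a word $w$ of length $H$ is
$(2\eta/|S|)^Hf(w)$.

Apply the gadget with the polynomials~\eqref{eq:q}, where move $0$ has leak
$0$ and move $1$ has leak $\delta$. By Lemmas~\ref{lem:stop}
and~\ref{lem:peak}(a), we need only consider CD schedulers that stop after
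exactly $H$ moves. Call such a scheduler \emph{blind} if, at each step
$1,\dots,H-1$, its move is the same in all locations of $S$. A blind
scheduler plays a fixed word.

We claim that $k\ne K$ has probability at least $1/(4|S|^2)$ unless the
scheduler is blind and its word is balanced. This is clear for blind
schedulers. Otherwise, let the move depend on the location at step $i$.
Condition on all locations $s_j$ with $j\ne i$. Since the scheduler is
hop-counting, this fixes all moves except the one at step $i$. The
conditional probability of $s_i=s$ is a product of two transition
probabilities, divided by a sum that is at most $1$. It is thus at least
$1/(4|S|^2)$. Two choices of $s$ give different values of $k$, and one of
these differs from $K$. This proves the claim.

Put $\Gamma=1+\gamma\delta^2K^2/2$. By Lemma~\ref{lem:peak}(b), a blind
scheduler with a balanced word has $(H+3)!\,\Ex[G]\ge\Gamma-8\delta^3$. By
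the claim, every other scheduler under consideration has
\[
 (H+3)!\,\Ex[G]\le\Gamma-\frac{\gamma\delta^2}{8|S|^2}+8\delta^3
 =\Gamma-17\delta^3.
\]
So every optimal CD scheduler plays a balanced word $w$. By
Lemma~\ref{lem:peak}(c), its expected gain is
$\xi_0+\xi_1(2\eta/|S|)^Hf(w)$, and hence $w$ maximises $f$. The first action
of every optimal CD scheduler therefore decides whether $x\in\mathcal L$.
\end{proof}

\section{Extension to Continuous-Time Markov Games}

A Markov game is a CTMDP whose locations are partitioned into those of a
maximiser, $L_A$, and those of a minimiser, $L_D$. A strategy makes the
decisions for the paths that end in its player's locations, so a pair of
strategies is a scheduler of the CTMDP. Allowing a second player does not
raise the complexity of history-dependent control.

\begin{theorem}\label{thm:games}
For every Markov game and time bound, HD strategies for both players that are
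optimal among HR strategies, against HR opponents, can be constructed in
moderate time. They depend only on the location and the profile, and are
positional from step $N$ on. Within the same time bound we can compute the
value in the form $[g]$ and compare it with a rational number. Deciding
whether an optimal HD strategy can start with a given action is
$\EXP$-complete.
\end{theorem}
\begin{proof}
Normalise the game as in Section~\ref{sec:upper}. For $l\in L_D$, replace the
maximum by a minimum in~\eqref{eq:greedy} and~\eqref{eq:bellman}. We still
have $c_k=Q^kc_0$. The proof of Lemma~\ref{lem:delta} is unchanged, except
that the first non-zero $\Delta_k(l,a)$ is now positive for $l\in L_D$.
Lemma~\ref{lem:greed} does not use this sign. Thus, outside $B$ and for all
profiles, $V=\max_aV^a$ on $L_A$ and $V=\min_aV^a$ on $L_D$. For
$|\kappa|\ge N$, the greedy action attains these extrema.

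Let the maximiser always attain the maximum, and let the minimiser use any HR
strategy. In Lemma~\ref{lem:telescope} with $X=V$, the decisions in $L_A$
contribute zero and those in $L_D$ contribute non-negative amounts. So the
maximiser secures at least $V(l,0)$. Symmetrically, the minimiser secures at
most $V(l,0)$, and both strategies are optimal. Against either of them, a
first action with $V^a(l_0,0)\ne V(l_0,0)$ loses strictly, by the same
identity.

The computation of $V$ in the proof of Theorem~\ref{thm:H} uses only convex
combinations and sign tests, so its analysis applies unchanged. Hardness
holds already for $L_D=\emptyset$, by Theorem~\ref{thm:uniform}.
\end{proof}

In uniform games these strategies are hop-counting. In non-uniform games,
restricting both players to hop-counting hides information from them, and
deterministic strategies need not suffice.

\subsection*{Example}

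Apply the gadget to $S=\{s_0,s_1,s_2\}$, with the polynomials~\eqref{eq:q}
for $H=2$ and $r=0$. The maximiser owns the initial location $s_0$, and the
minimiser owns $s_1$. In both locations the only actions are the moves $0$
and $1$, with leaks $0$ and $\delta$, which lead from $s_i$ to $s_{i+1}$. In
$s_2$, the only action is to stop. By Lemma~\ref{lem:gadget}, the
reachability probability for the moves $a$ and $a'$ is an increasing affine
function of $G_{a+a'}$, where $G_k=5!\,G(2,k,s_2)$. As
$\gamma\delta^2/2=900\delta^3$, Lemma~\ref{lem:peak}(b) gives
\[
 |G_0-1|\le8\delta^3,\qquad|G_2-1|\le8\delta^3,\qquad G_1\ge1+892\delta^3.
\]
A hop-counting minimiser sees only that the play is in $s_1$ after one step,
so this is a game of matching pennies. A CD maximiser secures at most
$1+8\delta^3$, while a CD minimiser can be made to concede at least
$1+892\delta^3$. By tossing a fair coin, the maximiser secures at least
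$1+442\delta^3$ against every CR strategy.

This game therefore has no value in CD strategies, and CR strategies are
strictly stronger. The assertion of \cite[Theorem~4.3]{RS10} that optimal CD
strategies are also optimal CR strategies thus fails for non-uniform games.
Its history-dependent part is the statement that Theorem~\ref{thm:games}
strengthens.

\end{document}
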